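# The Solution Path of the Bayesian Empirical Likelihood LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood combined with a Laplace prior gives a LASSO that needs no parametric model for the errors. Near the true parameter the empirical likelihood resembles a normal likelihood, which suggests that the two have the same solution path. In this paper, we determine the path for linear regression with $p=o(n)$ covariates and errors with normal-type tails. We show that, away from the truth, the empirical likelihood is governed by the halfspace depth region of the estimating function at level $p/n$. As special cases, the posterior follows the LASSO path for Gaussian designs, but it follows the path of the Dantzig selector for a class of correlated designs on the cube. In both cases we find the penalty at which posterior consistency is lost, with its exact constant. For $s$ non-zero coefficients, it is $n/\{\sigma\sqrt{s}\log(n/p)\}$ for standard normal covariates and $n/\{\sigma s\sqrt{2\log(n/p)}\}$ for independent signs. This penalty does not depend on the size of the coefficients, and it increases with $p$. Thus, adding irrelevant covariates can make an inconsistent posterior consistent.

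## 1 Introduction

Empirical likelihood (EL) was introduced by Owen (1988), and most of its theory concerns a shrinking neighborhood of the true parameter, where the log EL ratio is nearly quadratic. This theory was extended to a growing dimension by Hjort et al. (2009) and Chen et al. (2009). Recently, Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$. For variable selection, Tang and Leng (2010) and Chang et al. (2018) studied penalized EL and established the properties of a sparse local solution near the truth.

Lazar (2003) used EL in place of the likelihood in Bayes' formula. Bedoui and Lazar (2020) and Cheng and Zhao (2022) combined this Bayesian empirical likelihood (BEL) with a Laplace prior of rate $\gamma$. Cheng and Zhao (2022) gave consistency results for the resulting BEL LASSO when $p=o(n^{1/2})$ and $\gamma$ is smaller than $n$ by a power of $n/p$. They also plotted its solution path for a data set and observed that it looks like the path of the ordinary LASSO.

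We ask what this path is. It runs from the true coefficient vector to zero, so almost all of it lies outside the range of the quadratic approximation. Much less is known there. Schennach (2007) showed that EL behaves irregularly when unbounded estimating equations are misspecified. The closest result to ours is Theorem 3.4 of Ghosh and Chaudhuri (2019). For one estimating equation at one false parameter value, they showed that the negative log EL ratio is asymptotic to $n$ times the absolute bias divided by the sample maximum.

In this paper, we find the behavior of the regression EL uniformly over an $L_1$ ball, with a growing number of equations. The sample maximum then no longer gives the right answer. The $p$ constraints prevent the weights from concentrating on a few observations, and the maximum is replaced by the upper quantile of level $p/n$. For two classes of designs we evaluate the limit for every $p=o(n)$. This gives the solution path and the exact threshold for consistency.

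The proofs borrow two ideas from convex geometry. Our upper bound rests on the fact that a random polytope contains a depth region; see Guédon et al. (2019) and the references there. For the matching lower bound, we discard from the dual problem the observations that violate its constraints. We control their contribution by noting that the weighted residuals lie in the kernel of the transposed design matrix. Vectors in such a kernel are spread over many coordinates, a phenomenon due to Kashin (1977) and Garnaev and Gluskin (1984).

Section 2 defines the posterior and the paths. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 BEL LASSO for linear models

### 2.1 The posterior

Let $y_i=x_i^T\beta_0+\epsilon_i$, where $(x_i,\epsilon_i)$, $i=1,\dots,n$, are independent copies of $(x,\epsilon)\in\mathbb R^p\times\mathbb R$. Let $X$ be the $n\times p$ design matrix and $\Sigma=E(xx^T)$. For a candidate $\beta$, write
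$$\Delta=\beta-\beta_0,\qquad r_i(\Delta)=\epsilon_i-x_i^T\Delta,\qquad U_i(\Delta)=r_i(\Delta)\,x_i .$$
The negative log EL ratio is
$$\ell(\beta)=\inf\Big\{-\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^nw_i=1,\ \sum_{i=1}^nw_iU_i(\Delta)=0\Big\}\in[0,\infty].$$
The BEL LASSO posterior has density proportional to $\exp\{-\ell(\beta)-\gamma\|\beta\|_1\}$.

We write $\tilde\beta$ for a draw from this posterior. Probability statements about $\tilde\beta$ refer to the joint law of the data and the draw, and they also hold for any global posterior mode. The posterior is *consistent* if $\|\tilde\beta-\beta_0\|=o_p(1)$, where $\|\cdot\|$ is the Euclidean norm. Throughout,
$$p=o(n),\qquad L=\log(n/p)\to\infty .$$

### 2.2 The LASSO path and the Dantzig path

We compare the posterior with two population paths. The *LASSO path* (Tibshirani, 1996) consists of the minimizers of $\|\beta\|_1$ subject to $\|\Sigma^{1/2}\Delta\|\le\nu$, for $\nu\ge0$. The *Dantzig path* (Candès and Tao, 2007) consists of the minimizers of $\|\beta\|_1$ subject to $\|\Sigma\Delta\|_\infty\le\nu$. The two agree when $\Sigma=I$, but not in general (Meinshausen et al., 2007).

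## 3 Solution path and posterior consistency

We first bound $\ell$ for general designs. We then evaluate the bounds for two classes of designs, and derive the path and the consistency threshold.

### 3.1 Empirical likelihood away from the truth

The following conditions are used, with a constant $K$ that does not depend on $n$.

**Condition 1.** $E(x)=0$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $E\exp\{(u^Tx)^2/K^2\}\le2$ for every unit vector $u$.

**Condition 2.** Given the preceding coordinates, each coordinate of $x$ has variance at least $1/K$ and fourth central moment at most $K$, almost surely.

**Condition 3.** The error $\epsilon$ is independent of $x$ and has a fixed law with mean zero. For some $\sigma>0$, both $-\log P(\epsilon>u)$ and $-\log P(\epsilon<-u)$ are asymptotic to $u^2/(2\sigma^2)$ as $u\to\infty$.

Note that $\sigma$ describes the tails and need not be the standard deviation. Let $U(\Delta)=(\epsilon-x^T\Delta)x$, and define
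$$\Lambda(\Delta,\alpha)=\big\{\lambda:\ P\{\lambda^TU(\Delta)>1\}\le\alpha\big\},\qquad D(\Delta,\alpha)=\sup_{\lambda\in\Lambda(\Delta,\alpha)}\lambda^T\Sigma\Delta .$$
For small $\alpha$, the polar of $\Lambda(\Delta,\alpha)$ is the halfspace depth region of $U(\Delta)$ at level $\alpha$. Thus $D$ is the gauge of that region, evaluated at $\Sigma\Delta=-E\{U(\Delta)\}$.

**Theorem 3.1** (Depth approximation). *Assume Conditions 1–3. Fix $R>0$ and $\eta\in(0,1/2)$, and define*
$$\mathcal B=\{\Delta:\|\Delta\|_1\le R\},\qquad \alpha_\pm=(p/n)^{1\pm\eta},\qquad \rho=\sup\{\|\lambda\|:\lambda\in\Lambda(\Delta,\alpha_-),\ \Delta\in\mathcal B\}.$$
*Then $c/L\le\rho\le C/\sqrt L$ for some constants $c,C>0$ and all large $n$. Uniformly over $\Delta\in\mathcal B$,*
$$\ell(\beta)/n\le D(\Delta,\alpha_-)+O_p\big(\rho\sqrt{p/n}\big).\tag{1}$$
*If $p\ge(\log n)^{10}$, then also, uniformly over $\Delta\in\mathcal B$,*
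$$\ell(\beta)/n\ge(1-\eta)D(\Delta,\alpha_+)-O_p(\rho^2).\tag{2}$$

We evaluate these bounds for two classes of designs. Both are required to satisfy Condition 1, and both then satisfy Condition 2 after enlarging $K$.

**Gaussian design.** $x\sim\mathcal N(0,\Sigma)$.

**Cube design.** The vector $x\in[-1,1]^p$ has the following properties.

- It has the same law as $-x$.
- Given the other coordinates, each coordinate takes each of the values $1$ and $-1$ with probability at least $1/K$.
- It is a Markov field on a graph with degrees at most $K$. That is, for every index set $J$, the vector $x_J$ is conditionally independent of the remaining coordinates given its neighbors $x_{\partial J}$.
- The absolute row sums of $\Sigma$ are at most $K$.

Examples are independent signs, symmetric two-state Markov chains, and independent copies of a fixed symmetric block with full support on a grid in the cube.

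Define a scale $a_n$ and a function $\Phi$ as follows, where $\tau=\|\Sigma^{1/2}\Delta\|/\sigma$.

| Design | $a_n$ | $\Phi(\Delta)$ |
|---|---|---|
| Gaussian | $L$ | $\tau^2+\tau\sqrt{1+\tau^2}$ |
| Cube | $\sigma\sqrt{2L}$ | $\lVert\Sigma\Delta\rVert_\infty$ |

**Theorem 3.2** (Limit of the empirical likelihood). *Assume a Gaussian or cube design and Condition 3. For every sequence $p=o(n)$, bounded or not, and every fixed $R$,*
$$\sup_{\|\Delta\|_1\le R}\Big|\frac{a_n}{n}\,\ell(\beta_0+\Delta)-\Phi(\Delta)\Big|=o_p(1).$$

The corresponding quantity for a normal likelihood is of order $n$ and is proportional to $\Delta^T\Sigma\Delta$ for both designs. For EL, designs with the same covariance matrix give different orders of magnitude and different shapes.

### 3.2 The solution path

Theorem 3.2 shows that the prior and the likelihood are comparable when $\gamma$ is of order $n/a_n$. Define
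$$t_n=\gamma a_n/n,\qquad F_n(\beta)=\Phi(\beta-\beta_0)+t_n\|\beta\|_1 .$$

**Theorem 3.3** (Solution path). *Under the conditions of Theorem 3.2, let $\|\beta_0\|_1=O(1)$ and $\gamma\ge\sqrt{np}$. Then*
$$\|\tilde\beta\|_1\le\|\beta_0\|_1+o_p(1),\qquad F_n(\tilde\beta)\le\min_\beta F_n(\beta)+o_p(1+t_n).\tag{3}$$
*In particular, suppose that $t_n\to t\in(0,\infty)$.*

*(i) For a Gaussian design, $F_n$ has a unique minimizer $\beta^*$. It lies on the LASSO path, and $\|\tilde\beta-\beta^*\|=o_p(1)$.*

*(ii) For a cube design, every minimizer of $F_n$ lies on the Dantzig path, and*
$$\|\tilde\beta\|_1\le\min\big\{\|\beta\|_1:\ \|\Sigma(\beta-\beta_0)\|_\infty\le\|\Sigma(\tilde\beta-\beta_0)\|_\infty\big\}+o_p(1).$$
*Suppose further that $\beta_0$ is supported on a block of covariates that is independent of the others, and whose size, law and coefficients are fixed. Then the distance from $\tilde\beta$ to the set of minimizers of $\Phi(\beta-\beta_0)+t\|\beta\|_1$ is $o_p(1)$.*

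The requirement $\gamma\ge\sqrt{np}$ holds automatically for large $n$ when $t_n\to t>0$.

### 3.3 Posterior consistency and variable selection consistency

In both designs $\Phi$ has a corner at zero. The posterior therefore stays at $\beta_0$ until $t_n$ passes a positive threshold.

Let $\mathcal A=\{j:\beta_{0j}\ne0\}$ and $s=|\mathcal A|$. Put $N(\Delta)=\|\Sigma^{1/2}\Delta\|/\sigma$ for a Gaussian design and $N(\Delta)=\|\Sigma\Delta\|_\infty$ for a cube design. Define
$$g(\Delta)=-\sum_{j\in\mathcal A}\operatorname{sign}(\beta_{0j})\Delta_j-\sum_{j\notin\mathcal A}|\Delta_j|,\qquad t^*=\min\{N(\Delta):g(\Delta)=1\},\qquad\gamma^*=\frac{n\,t^*}{a_n}.$$

**Theorem 3.4** (Critical penalty). *Under the conditions of Theorem 3.3, let $s\ge1$ and the non-zero coefficients be fixed.*

*(i) If $\limsup\gamma/\gamma^*<1$, the posterior is consistent. Hard thresholding of $\tilde\beta$ at any fixed level in $(0,\min_{j\in\mathcal A}|\beta_{0j}|)$ then selects $\mathcal A$ with probability tending to 1.*

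*(ii) If $\liminf\gamma/\gamma^*>1$, there is a constant $c>0$ such that $P(\|\tilde\beta-\beta_0\|>c)\to1$.*

For standard normal covariates and for independent signs, respectively, the critical penalty is
$$\gamma^*=\frac{n}{\sigma\sqrt s\,\log(n/p)}\qquad\text{and}\qquad\gamma^*=\frac{n}{\sigma s\sqrt{2\log(n/p)}} .$$
For every $\Sigma$, it depends on $\beta_0$ only through the signs of the coefficients. A stronger signal does not allow a larger penalty.

## 4 Examples

### 4.1 Independent signs

Let the covariates be independent signs and let the non-zero $|\beta_{0j}|$ be fixed and distinct. Suppose that $t_n\to t\in(0,\infty)$ with $1/t$ not an integer. Subject to $\|\Delta\|_\infty\le u$, the norm $\|\beta\|_1$ is minimized by soft thresholding $\beta_0$ at level $u$. The function $u+t\sum_j(|\beta_{0j}|-u)_+$ has slope $1-t\,\#\{j:|\beta_{0j}|>u\}$. Hence the limit of $\tilde\beta$ has exactly $\min(s,\lfloor1/t\rfloor)$ non-zero coordinates, however large the coefficients are.

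Now take $s=1$ and $\gamma=2n/(\sigma\sqrt{2\log n})$. If the model contains only the true covariate, then $t=2$ and the posterior collapses to zero. If we add about $n^{0.8}$ irrelevant covariates and keep the same $\gamma$, then $t=2\sqrt{0.2}<1$ and the posterior is consistent.

### 4.2 A limit that is not on the LASSO path

Let $\beta_0=(1,1,0,\dots,0)^T$. Let the first three covariates be independent of the others, with covariance matrix $c\Gamma$, where
$$\Gamma=\begin{pmatrix}1&0&2/3\\0&1&2/3\\2/3&2/3&1\end{pmatrix}.$$
A cube design with this block exists for some $c>0$. Indeed, a positive definite matrix is a strictly positive combination of the matrices $vv^T$ when $v$ ranges over a sufficiently fine grid in the cube.

In the first three coordinates, the LASSO path runs linearly from $(1,1,0)$ to $(0,0,1)$ and then to zero. Under a Gaussian design, the limiting third coefficient therefore never exceeds 1.

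Under the cube design, take $t=c/3$. The vector $v=(2,2,-1)^T/5$ has $\|v\|_1=1$ and $\Gamma v=(4,4,5)^T/15$. Hence
$$\|\Gamma(\beta_0-\beta)\|_\infty+\frac{\|\beta\|_1}{3}\ \ge\ v^T\Gamma(\beta_0-\beta)+\frac{\|\beta\|_1}{3}\ \ge\ \frac{8+|\beta_1|+|\beta_2|}{15}.$$
The left side equals $8/15$ only at $(0,0,7/5)$. The posterior converges to this point.

### 4.3 The role of the error tails

Cheng and Zhao (2022) simulated standard normal covariates with two error laws, $\mathcal N(0,9)$ and an equal mixture of $\mathcal N(3,1)$ and $\mathcal N(-3,1)$. The variances are 9 and 10, but Condition 3 holds with $\sigma=3$ and $\sigma=1$. Asymptotically, the critical penalty is three times larger for the mixture.

## 5 Discussion

We have found the solution path of BEL LASSO and the penalty at which it leaves the true parameter. Both are determined by the tails of the estimating function at level $p/n$, which the normal approximation does not see.

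Some assumption on the tails is needed. Take $p$ fixed, independent signs, $t_4$ errors and $\gamma=n^{0.8}$. With probability tending to 1, every sign vector occurs in the sample together with an error above $n^{0.24}$. Lemma S.1(a) below then gives $\ell=O_p(n^{0.76})$ uniformly on bounded sets, and Lemma S.2 with $\beta^*=0$ gives $\tilde\beta=o_p(1)$. This choice of $\gamma$ is allowed by Theorem 3.6 of Cheng and Zhao (2022), with their $\delta=0.41$ and $h=0.8$. That theorem therefore needs more than the third moment of the errors that it assumes.

Our results have several limitations. The scales are logarithmic, so the limits may be poor approximations in moderate samples. The general lower bound (2) requires $p\ge(\log n)^{10}$, although the other theorems do not. We have not treated $\gamma<\sqrt{np}$, a data-driven $\gamma$, or $p$ proportional to $n$.

## SUPPLEMENTARY MATERIAL

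Below, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or $\Delta$, and "w.h.p." means with probability tending to 1. We take $n$ large, and write $\bar U=n^{-1}\sum_iU_i$.

### S.1 Preliminary lemmas

We use three published results.

**(T1)** (Liaw et al., 2017, Theorem 1.4.) Let $A$ have $j$ independent isotropic rows with bounded sub-Gaussian norm. Let $W$ be a set with radius $\varrho=\sup_{h\in W}\|h\|$ and Gaussian width $\omega=E\sup_{h\in W}h^Tz$, where $z$ is standard normal. With probability at least $1-e^{-u^2}$,
$$\sup_{h\in W}\big|\,\|Ah\|-\sqrt j\,\|h\|\,\big|\le C(\omega+u\varrho).$$

**(T2)** (Goldberg and Jerrum, 1995; Blumer et al., 1989.) A class of sets defined by one polynomial inequality of bounded degree with $2p$ real parameters has VC dimension at most $d=Cp$. If $n\ge\max(d,8/\alpha)$, the probability that some set in the class has probability above $\alpha$ and contains none of $n$ sample points is at most $2(2en/d)^d\,2^{-\alpha n/2}$.

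**(T3)** (Maurey's lemma; Vershynin, 2018, Corollary 0.0.4.) For $0<\delta<1$, the ball $\mathcal B$ contains a Euclidean $\delta$-net whose cardinality has logarithm at most $C\delta^{-2}\log(2p)$.

We apply (T1) to the vectors $(x_i,\epsilon_i)$ after whitening, which changes radii and widths only by constant factors. Taking $W$ to be the unit sphere shows that their sample second-moment matrix is within $O_p(\sqrt{p/n})$ of its mean in operator norm. Thus
$$\sup_{\Delta\in\mathcal B}\|\bar U(\Delta)+\Sigma\Delta\|=O_p\big(\sqrt{p/n}\big).\tag{4}$$

**Lemma S.1.** *Fix $\beta$ and write $U_i=U_i(\Delta)$.*

*(a) If $\mathcal P=\{\lambda:\max_i\lambda^TU_i\le1\}$ is bounded, then $\ell(\beta)/n\le\max_{\lambda\in\mathcal P}(-\lambda^T\bar U)$.*

*(b) Suppose that $\ell(\beta)<\infty$, with optimal weights $w_i$. For any $\lambda$ and $\zeta\in(0,1)$, let $T=\{i:\lambda^TU_i>1-\zeta\}$. Then*
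$$\frac{\ell(\beta)}n\ge-\lambda^T\bar U-\frac1{\zeta n}\sum_{i=1}^n(\lambda^TU_i)^2-\sum_{i\in T}w_i\lambda^TU_i .$$

*Proof.* (a) Since $\mathcal P$ is bounded, zero is interior to the convex hull of the $U_i$. The optimal weights then have the Lagrange form $nw_i=(1-\lambda^TU_i)^{-1}$ with $\lambda\in\mathcal P$. So $\ell(\beta)=\sum_i\log(1-\lambda^TU_i)\le-n\lambda^T\bar U$.

(b) Put $b_i=\lambda^TU_i$ for $i\notin T$, and $b_i=0$ for $i\in T$. From $\log u\le u-1$ and the constraints,
$$\sum_i\log\{nw_i(1-b_i)\}\le-n\sum_iw_ib_i=n\sum_{i\in T}w_i\lambda^TU_i .$$
The claim follows from $\log(1-b_i)\ge-b_i-b_i^2/\zeta$ and $\sum_ib_i\le n\lambda^T\bar U$. ∎

**Lemma S.2.** *Let $H(\beta)=\ell(\beta)+\gamma\|\beta\|_1$. For any $\beta^*$, let*
$$M=\gamma\|\beta^*\|_1+\sup\{\ell(\beta):\|\beta-\beta^*\|_1\le2p/\gamma\}.$$
*If $M<\infty$ and $a\in(0,1)$, the posterior probability of $\{(1-a)H\ge M+a\gamma\}$ is at most $2a^{-p}e^{-a\gamma}$. Consequently, if $\gamma/p\to\infty$ and $M<\infty$ w.h.p., then $H(\tilde\beta)\le\{1+o_p(1)\}M+o_p(\gamma)$.*

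*Proof.* Under the prior, $E\|\beta\|_1=p/\gamma$. The triangle inequality and Markov's inequality give $(\gamma/2)^p\int e^{-H}\ge e^{-M}/2$. On the stated set, $e^{-H}\le e^{-M-a\gamma}e^{-a\gamma\|\beta\|_1}$, and $(\gamma/2)^p\int e^{-a\gamma\|\beta\|_1}d\beta=a^{-p}$. Taking the ratio proves the bound, and $a$ is arbitrary. A global mode satisfies $H\le M$ directly. ∎

**Lemma S.3.** *Assume Conditions 1 and 3. Let $W\subset\mathbb R^{p+1}$ be deterministic, with radius $\varrho$ and Gaussian width $\omega$, and put $v_i(h)=h^T(x_i^T,\epsilon_i)^T$. W.h.p., for all $h\in W$, all $j\le n$ and all index sets $I$ of size $j$,*
$$\Big\{\sum_{i\in I}v_i(h)^2\Big\}^{1/2}\le C\big\{\omega+\varrho\sqrt{j\log(en/j)}\big\}.$$
*On this event, the $j$th largest $|v_i(h)|$ is at most $C\{\omega/\sqrt j+\varrho\sqrt{\log(en/j)}\}$, and $n^{-1}\sum_iv_i(h)^4\le C(\omega^4/n+\varrho^4)$.*

*Proof.* Apply (T1) to each $I$ with $u^2=2j\log(en/j)$. The total failure probability is at most $\sum_j(en/j)^{-j}$, which tends to zero. Taking $I$ to index the $j$ largest values gives the second bound. Summing its fourth power over $j$ gives the third. ∎

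**Lemma S.4.** *Assume Conditions 1–3 and $p\ge(\log n)^{10}$, and let $k=\lceil p/L^2\rceil$. W.h.p., every $q\in\mathbb R^n$ with $X^Tq=0$ satisfies $\|q\|\le C\|q\|_1/\sqrt k$.*

*Proof.* Note that $k\log(en/k)=o(p)$. Lemma S.3 with $W$ the unit ball gives, w.h.p., $\|X^Tq\|\le C\sqrt p\,\|q\|$ for all $k$-sparse $q$.

For the reverse bound, fix a unit vector $q$ and let $Z_j=\sum_iq_iX_{ij}$. Given the first $j-1$ columns, the summands are independent. By Condition 2, $Z_j$ has conditional variance at least $1/K$ and conditional fourth central moment at most $4K$. Its conditional moments therefore satisfy $EZ_j^4\le C(EZ_j^2)^2$. By the Paley–Zygmund inequality, $Z_j^2\ge1/(2K)$ with conditional probability at least $c$.

The number of such $j$ stochastically dominates a binomial variable with parameters $p$ and $c$. Hence $P(\|X^Tq\|\le c'\sqrt p)\le e^{-c'p}$ for some $c'>0$. Take a net of small constant mesh in the unit sphere of each $k$-dimensional coordinate subspace. These nets have $e^{o(p)}$ points in total. A union bound and the upper bound above give, w.h.p., $\|X^Tq\|\ge c\sqrt p\,\|q\|$ for all $k$-sparse $q$.

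Now let $X^Tq=0$. Split the coordinates of $q$, in decreasing order of magnitude, into blocks $I_1,I_2,\dots$ of size $k$. Then $\sum_{l\ge2}\|q_{I_l}\|\le\|q\|_1/\sqrt k$, and
$$c\sqrt p\,\|q_{I_1}\|\le\|X^Tq_{I_1}\|\le\sum_{l\ge2}\|X^Tq_{I_l}\|\le C\sqrt p\,\|q\|_1/\sqrt k .$$
Together these prove the lemma. ∎

### S.2 Proof of Theorem 3.1

**Bounds on $\rho$.** For $\Delta\in\mathcal B$, the variable $\lambda^TU(\Delta)$ has sub-exponential norm at most $C\|\lambda\|$. Hence $\Lambda(\Delta,\alpha_-)$ contains a ball of radius $c/L$.

In the other direction, the Paley–Zygmund and Chebyshev inequalities give $P(|\lambda^Tx|\ge c\|\lambda\|,\ |x^T\Delta|\le C)\ge c$. By independence,
$$P\{\lambda^TU(\Delta)>1\}\ge c\min_\pm P\big\{\pm\epsilon>C+1/(c\|\lambda\|)\big\}.$$
Condition 3 now gives $\rho\le C/\sqrt L$.

**Proof of (1).** Apply (T2) to the sets $\{(x,\epsilon):(\lambda^Tx)(\epsilon-x^T\Delta)>1\}$, indexed by $(\lambda,\Delta)$. Since $n\alpha_-=pe^{\eta L}$, the failure probability is at most $2\exp(CpL-cpe^{\eta L})\to0$. Thus, w.h.p. and for all $\Delta\in\mathcal B$, the set $\mathcal P$ of Lemma S.1(a) lies in $\Lambda(\Delta,\alpha_-)$. That lemma and (4) give (1).

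**Proof of (2).** Put $\zeta=\eta/4$ and $m=\lceil p/L^7\rceil$, so that $\log(en/m)\le2L$.

*Step 1: choice of multipliers.* By (T3), $\mathcal B$ contains a $(1/L)$-net $\mathcal M$ with $\log|\mathcal M|\le CL^2\log p$. Since $p\ge(\log n)^{10}$ and $L\le\log n$, we have $L^2\log p=o(m)$.

For each $\Delta'\in\mathcal M$, choose a deterministic $\lambda'\in\Lambda(\Delta',2\alpha_+)$ with
$$\lambda'^T\Sigma\Delta'\ge D(\Delta',2\alpha_+)-\rho^2 .$$
Since $2\alpha_+\le\alpha_-$, we have $\|\lambda'\|\le\rho$.

Given $\Delta\in\mathcal B$, let $\Delta'$ be a nearest net point and $h=\Delta-\Delta'$. For every $\lambda$,
$$\lambda^TU(\Delta')=\lambda^TU(\Delta)+(\lambda^Tx)(x^Th).\tag{5}$$
If $\lambda\in\Lambda(\Delta,\alpha_+)$, the last term has sub-exponential norm at most $C\rho/L\le CL^{-3/2}$. It therefore exceeds $\zeta$ with probability at most $\alpha_+$, and so $\lambda/(1+\zeta)\in\Lambda(\Delta',2\alpha_+)$. Using $\|h\|\le1/L\le C\rho$, we obtain
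$$\lambda'^T\Sigma\Delta\ge D(\Delta,\alpha_+)/(1+\zeta)-C\rho^2.\tag{6}$$

*Step 2: few observations violate the dual constraints.* W.h.p., the following hold for all $\Delta\in\mathcal B$ and the corresponding $\Delta'$, $h$ and $\lambda'$.

- (a) Fewer than $m$ indices have $\lambda'^TU_i(\Delta')>1$.
- (b) Fewer than $m$ indices have $|x_i^Th|>C/\sqrt L$.
- (c) Fewer than $m$ indices have $|r_i(\Delta)|>L$. Also, $n^{-1}\sum_ir_i(\Delta)^4\le C$.
- (d) Fewer than $m$ indices have $|\lambda'^Tx_i|>C$. Also, $n^{-1}\sum_i(\lambda'^Tx_i)^4\le C\rho^4$, and $\sum_{i\in I}(\lambda'^Tx_i)^2\le C\rho^2mL$ whenever $|I|\le3m$.

For one net point, the count in (a) is binomial with mean at most $2pe^{-\eta L}=o(m)$. It reaches $m$ with probability at most $e^{-m}$, and $|\mathcal M|e^{-m}\to0$.

The other statements follow from Lemma S.3. For (b), use the set $\{(h,0):\|h\|_1\le2R,\ \|h\|\le1/L\}$, whose width is at most $C\sqrt{\log p}=o(\sqrt m/L)$. For (c), use $\{(-\Delta,1):\Delta\in\mathcal B\}$, which has bounded radius and width at most $C\sqrt{\log p}$. For (d), use the finite set of chosen multipliers, whose width is at most $C\rho\sqrt{\log|\mathcal M|}$, and recall that $\rho\sqrt L\le C$.

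Set $\lambda=(1-2\zeta)\lambda'$. By (5), (a), (b) and (d), all but at most $3m$ indices satisfy
$$\lambda^TU_i(\Delta)\le1-2\zeta+C/\sqrt L\le1-\zeta .$$
Thus the set $T$ of Lemma S.1(b) has $|T|\le3m$.

*Step 3: these observations contribute little.* We may assume that $\ell(\beta)<\infty$. Let $w$ be the optimal weights and put $q_i=w_ir_i(\Delta)$. The EL constraint says exactly that $X^Tq=0$. By (c) and Lemma S.4,
$$\|q\|_1\le L+\sqrt m\,\|q\|\le L+C\sqrt{m/k}\,\|q\|_1 .$$
Since $m/k\le2L^{-5}$, this gives $\|q\|_1\le2L$ and then $\|q\|\le CL/\sqrt k$. By (d) and the Cauchy–Schwarz inequality,
$$\sum_{i\in T}w_i\lambda^TU_i(\Delta)=\sum_{i\in T}q_i\,\lambda^Tx_i\le\frac{CL}{\sqrt k}\,\rho\sqrt{mL}\le\frac{C\rho}{L}\le C\rho^2 .$$

*Step 4: conclusion.* The fourth-moment bounds in (c) and (d) give $n^{-1}\sum_i\{\lambda^TU_i(\Delta)\}^2\le C\rho^2$. Also $\sqrt{p/n}=e^{-L/2}=o(\rho)$. Lemma S.1(b), (4) and (6) now yield
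$$\frac{\ell(\beta)}n\ge\frac{1-2\zeta}{1+\zeta}\,D(\Delta,\alpha_+)-O_p(\rho^2)$$
uniformly on $\mathcal B$. Since $D\ge0$ and $(1-2\zeta)/(1+\zeta)\ge1-\eta$, this proves (2). ∎

### S.3 Proof of Theorem 3.2

We first evaluate $D(\Delta,\alpha)$ for $\alpha=\alpha_\pm$. Write $L_\alpha=\log(1/\alpha)=(1\pm\eta)L$. All $o(1)$ terms are uniform on $\mathcal B$.

**Gaussian design.** Put $z=\Sigma^{-1/2}x$, $e=\epsilon/\sigma$ and $d=\Sigma^{1/2}\Delta/\sigma$, so that $\|d\|=\tau$. Write $\sigma\Sigma^{1/2}\lambda=bu$ with $b\ge0$ and $\|u\|=1$. Then
$$\lambda^T\Sigma\Delta=b\,u^Td,\qquad\lambda^TU(\Delta)=bV,\qquad V=(u^Tz)(e-d^Tz).$$
The variable $V$ is a quadratic form in a vector $\xi$ consisting of $e$ and at most two independent standard normal variables. Its largest eigenvalue is
$$\kappa=\tfrac12\big(\sqrt{1+\tau^2}-u^Td\big)\in[c,C].$$

We have $V\le\kappa\|\xi\|^2$, and $E\exp(\theta\|\xi\|^2)<\infty$ for $\theta<1/2$. Conversely, Condition 3 and independence imply that, for every open set $O$,
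$$\liminf_{v\to\infty}v^{-1}\log P(\xi/\sqrt v\in O)\ge-\inf_{y\in O}\|y\|^2/2 .$$
Apply this to a small ball just beyond the top eigenvector of length $\kappa^{-1/2}$. The two bounds give $-\log P(V>v)\sim v/(2\kappa)$. This is uniform in $(u,d)$, because the forms range over a compact family and one ball serves for all nearby forms.

It follows that $\lambda\in\Lambda(\Delta,\alpha)$ if and only if $b\le\{1+o(1)\}/(2\kappa L_\alpha)$. Hence $\rho=O(1/L)$, and
$$L_\alpha D(\Delta,\alpha)=\max_{\|u\|=1}\frac{u^Td}{\sqrt{1+\tau^2}-u^Td}+o(1)=\frac{\tau}{\sqrt{1+\tau^2}-\tau}+o(1)=\Phi(\Delta)+o(1).$$

**Cube design.** We show that
$$\sigma\sqrt{2L_\alpha}\,D(\Delta,\alpha)=\|\Sigma\Delta\|_\infty+o(1).\tag{7}$$
Each coordinate of $U(\Delta)$ is bounded in absolute value by $|\epsilon|+R$. So $\Lambda(\Delta,\alpha)$ contains all signed coordinate vectors of length $\{1-o(1)\}/(\sigma\sqrt{2L_\alpha})$. This gives the lower bound in (7).

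For the upper bound, fix $\zeta\in(0,1)$ and note that $\|\Sigma\Delta\|_1\le KR$. If $\|\Sigma\Delta\|_\infty\le\zeta$, then $D\le\rho\|\Sigma\Delta\|\le C\sqrt{\zeta/L}$. Otherwise, put
$$v=\Sigma\Delta/\|\Sigma\Delta\|_\infty,\qquad J=\{j:|v_j|>\zeta^3\},$$
and let $v_J$ be $v$ with the coordinates outside $J$ set to zero. Then $|J|\le KR\zeta^{-4}$ and $\|v-v_J\|\le C\zeta$.

Define a new law $Q$ for $x$. The coordinates in $J\cup\partial J$ are independent signs, with means $v_j$ on $J$ and means zero on $\partial J$. Given these, the other coordinates have their original conditional law. Then $dQ/dP\le K^{|J\cup\partial J|}\le C_\zeta$. By the Markov property and symmetry, the conditional mean of every other coordinate is an odd function of $x_{\partial J}$. Therefore $E_Q(x)=v_J$.

Let $\lambda\in\Lambda(\Delta,\alpha)$ and $b=\lambda^Tv_J-\zeta\|\lambda\|$. The variance of $\lambda^Tx$ under $Q$ is at most $C_\zeta K\|\lambda\|^2$. Cantelli's inequality and the density bound give $P(\lambda^Tx\ge b)\ge c_\zeta>0$. If $b>0$, then $\alpha\ge c_\zeta P(\epsilon>R+1/b)$. In all cases, therefore, $b\le\{1+o(1)\}/(\sigma\sqrt{2L_\alpha})$, and
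$$\lambda^Tv\le\frac{1+o(1)}{\sigma\sqrt{2L_\alpha}}+C\zeta\rho .$$
Here $C$ does not depend on $\zeta$, and $\rho\le C/\sqrt L$. Letting $n\to\infty$ and then $\zeta\to0$ proves (7).

For both designs $a_n\rho=O(1)$ and $\rho\to0$. Since $\eta$ is arbitrary, Theorem 3.1 gives the required upper bound on $\ell$ for all $p=o(n)$, and the lower bound for $p\ge(\log n)^{10}$.

**The lower bound for small $p$.** By passing to subsequences, it remains to treat $p<(\log n)^{10}$. Then $L\sim\log n$. Fix $\zeta\in(0,1/2)$. We choose $\lambda$ so that the set $T$ of Lemma S.1(b) is empty.

For the cube design, $\max_i|r_i(\Delta)|\le\{1+o_p(1)\}\sigma\sqrt{2\log n}$ uniformly on $\mathcal B$. Take the signed coordinate vector $\lambda$ of length $(1-2\zeta)/a_n$ that maximizes $\lambda^T\Sigma\Delta$.

For the Gaussian design, the points with $\tau<\zeta$ are covered by $\ell\ge0$ and $\Phi\le C\zeta$. For the other points take $u=d/\tau$, and let $S$ be the supremum of $|u^Tz|$ over all these $u$. Since $u^Tz=x^T\Delta/(\sigma\tau)$, we have
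$$E(S)\le C\zeta^{-1}\sqrt{\log(2p)}=o\big(\sqrt{\log n}\big).$$
Gaussian concentration gives $P(S>ES+v)\le e^{-v^2/2}$. Thus $(S-ES)_+^2+e^2$ has bounded exponential moments of every order below $1/2$, and
$$\max_i(S_i^2+e_i^2)\le\{2+o_p(1)\}\log n .$$
Since $V\le\kappa(S^2+e^2)$, we take $b=(1-2\zeta)/(2\kappa L)$, that is, $\lambda=b\Delta/(\sigma^2\tau)$.

In both designs, w.h.p. $T$ is empty for all the $\Delta$ considered. Moreover, $a_n\lambda^T\Sigma\Delta=(1-2\zeta)\Phi(\Delta)$ and $\|\lambda\|_1\le C_\zeta/a_n$. The fourth-moment bound of Lemma S.3 gives $n^{-1}\sum_i(\lambda^TU_i)^2=O_p(a_n^{-2})$ uniformly. Lemma S.1(b) and (4) then give
$$a_n\ell(\beta)/n\ge(1-2\zeta)\Phi(\Delta)-o_p(1).$$
Since $\zeta$ is arbitrary, the proof is complete. ∎

### S.4 Proof of Theorem 3.3

Take $R\ge2\sup_n\|\beta_0\|_1+1$. Since $\gamma/p\ge\sqrt{n/p}\to\infty$, Lemma S.2 applies.

First take $\beta^*=\beta_0$. By (1) and $D(\Delta,\alpha_-)\le K\rho\|\Delta\|_1$,
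$$\sup_{\|\Delta\|_1\le2p/\gamma}\ell(\beta)=O_p\big\{\rho\,(np/\gamma+\sqrt{np})\big\}=o_p(\gamma).$$
Lemma S.2 and $\ell\ge0$ give the first inequality in (3). In particular, $\tilde\beta-\beta_0\in\mathcal B$ w.h.p.

Next let $\beta^*$ minimize $F_n$. Then $F_n(\beta^*)\le t_n\|\beta_0\|_1$, so $\|\beta^*\|_1\le\|\beta_0\|_1$. The function $\Phi$ is Lipschitz on $\mathcal B$ in the $L_1$ norm, uniformly in $n$. Theorem 3.2 therefore gives
$$a_nM/n=F_n(\beta^*)+o_p(1),\qquad a_nH(\tilde\beta)/n=F_n(\tilde\beta)+o_p(1).$$
Lemma S.2 yields the second inequality in (3).

A minimizer of $F_n$ has the smallest $L_1$ norm among all points with no larger value of $\Phi$. This places it on the stated path. In the Gaussian case, $\tau\sqrt{1+\tau^2}$ is convex and increasing in $\tau$, and $\tau^2$ is strongly convex in $\beta$, uniformly in $n$. Hence
$$F_n(\beta)-F_n(\beta^*)\ge c\|\beta-\beta^*\|^2,$$
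which proves (i).

The inequality in (ii) follows directly from (3). Under the block assumption, setting the coordinates outside the block to zero does not increase $\Phi$. It lowers $F_n$ by at least $t_n$ times their $L_1$ norm, so for $\tilde\beta$ this norm is $o_p(1)$. The coordinates of $\tilde\beta$ inside the block then minimize, up to $o_p(1)$, a fixed continuous coercive function of finitely many variables. They therefore approach its set of minimizers. ∎

### S.5 Proof of Theorem 3.4

We always have $\|\beta_0\|_1-\|\beta\|_1\le g(\Delta)$, with equality when $\|\Delta\|_\infty\le\min_{j\in\mathcal A}|\beta_{0j}|$. By homogeneity, $\Phi\ge N\ge t^*\max(g,0)$. We also use
$$\|\Delta\|^2\le K\Delta^T\Sigma\Delta\le K\|\Delta\|_1\|\Sigma\Delta\|_\infty.\tag{8}$$

If $g(\Delta)=1$, then $1\le\|\Delta\|_1\le2\sqrt s\,\|\Delta\|$, and (8) gives $N(\Delta)\ge c\|\Delta\|_1$ in both designs. Taking $\Delta$ to be a signed coordinate vector shows that $t^*\le C$. Hence $c\le t^*\le C$, and a minimizer $\Delta^*$ in the definition of $t^*$ has bounded $L_1$ norm.

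(i) Suppose that $t_n\le(1-\zeta)t^*$ for a fixed $\zeta>0$. Then $F_n(\beta)-F_n(\beta_0)\ge\zeta N(\Delta)$ for all $\beta$. By (3), $N(\tilde\beta-\beta_0)=o_p(1)$ and $\|\tilde\beta-\beta_0\|_1=O_p(1)$. Consistency follows from (8), and it implies the claim about thresholding.

(ii) Suppose that $t_n\ge(1+\zeta)t^*$. For a small fixed $b>0$ we have $\Phi(b\Delta^*)\le bt^*(1+\zeta/2)$, and therefore
$$\min F_n\le F_n(\beta_0+b\Delta^*)\le bt^*(1+\zeta/2)+t_n(\|\beta_0\|_1-b)\le t_n(\|\beta_0\|_1-c).$$
Since $t_n$ is bounded away from zero, (3) gives $\|\tilde\beta\|_1\le\|\beta_0\|_1-c+o_p(1)$. Thus
$$\sqrt s\,\|\tilde\beta-\beta_0\|\ge\sum_{j\in\mathcal A}|\tilde\beta_j-\beta_{0j}|\ge c-o_p(1).$$
This proves (ii). ∎
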